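# Level curvature distribution in a network of GOE grains to all orders in the inverse conductance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the level curvature caused by a T-breaking perturbation at the band centre of a fixed finite network of coupled GOE grains, in the limit of infinitely many orbitals per grain. Its distribution is proved to have an asymptotic expansion to all orders in the inverse conductance $1/g$, with a relative error uniform in the curvature. On a periodic lattice, apart from an explicit Gaussian broadening, each order brings one new function of the curvature. The leading coefficients of all these functions are obtained from a ratio of diffusion determinants. If the lattice is then refined in $d<4$, the second coefficient tends to the value found by Yurkevich and Kravtsov. For linear coupling and non-uniform Joule heating, the shape of the distribution changes already at order $1/g$.

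---

Edwards and Thouless [1] proposed to read the conductance of a disordered sample from the response of its levels to a twist $\varphi$ of the boundary conditions. In a T-invariant sample this response starts at second order. It is measured by the curvature $K=\Delta^{-1}E''(\varphi)|_{\varphi=0}$, where $\Delta$ is the mean level spacing. When the dimensionless conductance $g$ is infinite, $k=K/2g$ follows the random matrix law

$$P_{WD}(k)=\frac{1}{2(1+k^2)^{3/2}},\tag{1}$$

conjectured in [2] and derived in [3,4]. Fyodorov and Sommers [4] found that the $1/g$ correction changes only its width.

A change of shape was first obtained by Yurkevich and Kravtsov [5], with details in [6]. For a periodic $d$-dimensional sample, with $K$ measured in units of $\langle|K|\rangle$ and $k\ll g$, they found

$$\delta P=\frac{C(d)}{(\pi g)^2}\,\frac{2-11k^2+2k^4}{2(1+k^2)^{7/2}},\qquad C(d)=\Big(\frac{4\rho^2}{d}-1\Big)\sum_{{\bf q}\in2\pi\mathbb Z^d\setminus0}\frac1{|{\bf q}|^4}.\tag{2}$$

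Here $\rho=1$ for a constant vector potential (case I) and $\rho=0$ for a random one (case II). Later work [6–8] treated instanton contributions with exponential accuracy. To our knowledge, Eq. (2) has remained the highest known order. It rests on formal perturbation theory [9] in Efetov's sigma-model [10].

In this Letter we go to all orders, remove the restriction $k\ll g$, and prove the result for a microscopic model. The model is a version of Wegner's orbital model [11], in the scaling that was used in [12] to derive the unitary sigma-model.

Take a connected graph with $N\ge2$ sites, allowing parallel edges but no loops. Site $x$ carries an $n\times n$ GOE matrix $H_x$ with off-diagonal variance $1/n$. Each oriented edge $e=(x,y)$ carries a real $n\times n$ matrix $W_e$ of independent centred Gaussians with variance $\gamma_e/n^2$. All these matrices are independent. The edge adds

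$$\big(1+i\varphi a_e-\tfrac{\mu}{2}\varphi^2a_e^2\big)W_e$$

to the block $(x,y)$ of $H(\varphi)$, and the adjoint to the block $(y,x)$. The choice $\mu=1$ is the Peierls phase, to the order that matters. The choice $\mu=0$ is linear coupling to the current, which mimics a continuum conductor, where the diamagnetic term does not fluctuate.

Write $\nabla_ev=v_y-v_x$. We assume that $a\ne0$ and that $\sum_e\gamma_ea_e\nabla_ev=0$ for all $v$. For $\mu=1$ and nontrivial flux, this is only a choice of gauge. Put

$$\Delta=\frac{\pi}{Nn},\qquad G=\sum_e\gamma_ea_e^2,\qquad g=\frac{2G}{\pi}.$$

We consider the law of $k=K/2g$ among the levels in a window shrinking to $E=0$, and then let $n\to\infty$. Large $g$ means that all $\gamma_e$ are multiplied by a common factor, with the graph and $a$ fixed. Error constants may depend on these fixed data.

Let $\partial_\alpha=-\partial_k k$ be the generator of the dilations $e^{-\alpha}P(e^{-\alpha}k)$. Define the Laplacian $\mathcal L$ and the excess Joule heat $w$ by

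$$v\cdot\mathcal Lv=\sum_e\gamma_e(\nabla_ev)^2,\qquad w_x=\frac1{2G}\sum_{e\ni x}\gamma_ea_e^2-\frac1N .$$

**Theorem 1.** *For all sufficiently large $g$, the law of $k$ converges as $n\to\infty$ to an even density $P$. There are polynomials $p_j$, independent of $g$, with $p_0=1$, $\deg p_j\le2j$ and $p_j(0)=0$ for $j\ge1$, such that for every $l$*

$$P(k)=\sum_{j=0}^{l}g^{-j}p_j(\partial_\alpha)P_{WD}(k)+O(g^{-l-1})\,P_{WD}(k)\tag{3}$$

*uniformly in $k\in\mathbb R$. The coefficient of $s^2$ in $p_1(s)/g$ is*

$$\frac12\,w\cdot\mathcal L^{-1}w-\frac{\mu}{8G^2}\sum_e\gamma_ea_e^4 .\tag{4}$$

The geometry of [5] corresponds to the torus $\mathbb Z_L^d$, $L\ge3$, with total coupling $\gamma$ on every bond. Each bond along the $z$ axis consists of two edges, with couplings $\gamma(1\pm\rho)/2$ and phases $a=\pm1/L$, where $0\le\rho\le1$. An edge of zero coupling is omitted, and all other bonds have $a=0$. Thus $\rho=1$ is a uniform flux and $\rho=0$ is a random imaginary hopping. Also $g=D/(L^2\Delta)$, where $D=2\gamma/n$ is the golden-rule diffusion coefficient.

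For ${\bf q}\in2\pi\mathbb Z_L^d$ put $\varepsilon_i=4\sin^2(q_i/2L)$ and $\varepsilon=\sum_i\varepsilon_i$. With $h=u/L^2$, define

$$\mathcal D(u)=\prod_{{\bf q}\ne0}\Big(1+\frac{\mu h\varepsilon_z}{4\varepsilon}\Big)\Big(\frac{\mathcal M_-}{\mathcal M_+}\Big)^{1/2},\tag{5}$$

where

$$\begin{aligned}\mathcal M_-&=(\varepsilon+h)\big(\varepsilon-\tfrac\mu4h\varepsilon_z\big)-2\rho^2h\sin^2\tfrac{q_z}L,\\
\mathcal M_+&=\big(\varepsilon+\tfrac\mu4h^2\cos\tfrac{q_z}L\big)\big(\varepsilon+\tfrac{2+\mu}4h\varepsilon_z\big)-2\rho^2h\big(1+\tfrac{\mu h}2\big)^2\sin^2\tfrac{q_z}L .\end{aligned}$$

**Theorem 2.** *On the torus the following statements hold.*

*(a) At fixed $L$, the series (3) equals*

$$\exp\Big(\frac{\mu\,\partial_k^2}{4\pi gL^2}\Big)\exp\Big(\sum_{m\ge1}C_m\partial_\alpha^m\Big)P_{WD},\qquad C_m=\frac{c_m(L)}{(\pi g)^m}+O(g^{-m-1}).\tag{6}$$

*Here the $C_m$ are formal series in $1/g$, and $\sum_mc_m(L)s^m=\ln\mathcal D(-2s)$.*

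*(b) If $2m>d$, then for both values of $\mu$*

$$\lim_{L\to\infty}c_m(L)=\frac{(-2)^m}{2m}\sum_{{\bf q}\in2\pi\mathbb Z^d\setminus0}\frac{\nu_{\bf q}^m-(\nu_{\bf q}-1)^m}{|{\bf q}|^{2m}},\qquad\nu_{\bf q}=\frac{2\rho^2q_z^2}{|{\bf q}|^2}.\tag{7}$$

*(c) At fixed $L$ there is $u_0>0$ such that, uniformly for $|t|\le u_0G$,*

$$\int e^{itk}P(k)\,dk=|t|K_1(|t|)\;e^{-\mu t^2/(4\pi gL^2)}\;\mathcal D\Big(\frac{2|t|}{\pi g}\Big)\,\big[1+O(1/g)\big],\tag{8}$$

*where $K_1$ is the Macdonald function.*

For $m=2$, cubic symmetry turns Eq. (7) into the coefficient $C(d)$ of Eq. (2). The coefficients with $m\ge3$ are new. The Gaussian factor in Eq. (6) is a lattice effect, caused by the random diamagnetic term.

For $\mu=0$ the numbers $C_m$ are directly observable. Integrating Eq. (3) against $|k|^s$ shows that the $m$-th cumulant of $\ln|k|$ exceeds its random matrix value by $m!\,C_m$. Measuring $K$ in units of $\langle|K|\rangle$ replaces $\partial_\alpha^m$ by $\partial_\alpha^m-\partial_\alpha$. In these units, for $\mu=0$ and uniformly in $k$,

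$$\frac{P}{P_{WD}}=1+C_2\,\frac{2-11k^2+2k^4}{(1+k^2)^2}+C_3\,\frac{3k^2(12-21k^2+2k^4)}{(1+k^2)^3}+O(g^{-4}).\tag{9}$$

The $g^{-3}$ part of $C_2$, which we do not evaluate, is fixed by the variance of $\ln|K|$. For $d\le5$,

$$c_3(\infty)=-\frac43\sum_{{\bf q}\neq0}\frac{3\nu_{\bf q}^2-3\nu_{\bf q}+1}{|{\bf q}|^6}<0 .$$

So, unlike $C(d)$ for $d<4$, the new coefficient has the same sign in cases I and II.

Equation (4) shows that the absence of a $1/g$ change of shape depends on homogeneity. For $\mu=0$, the shape function of Eq. (2) appears at order $1/g$, with a positive coefficient, whenever $w\ne0$. A ring of at least three grains with one weak bond is an example.

We now prove the theorems in five steps. Nonzero factors independent of $t$ are dropped.

**The first step** is an exact formula at finite $n$. Almost surely the spectrum of $H=H(0)$ is simple, because the discriminant is a nonzero polynomial in the entries.

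Also, no eigenvector vanishes on a whole grain. Otherwise it would vanish on some grain $x$ but not on a neighbour. It would then be an eigenvector of the network with $x$ removed. Those eigenvectors are independent of the hoppings at $x$, so the equation $(H\psi)_x=0$ would have probability zero.

We apply the weighted Kac–Rice formula [13] to the Gaussian field $(H-E)\psi$, which is nondegenerate when all $\psi_x\ne0$. It gives the density of levels at $E$, weighted by $e^{itk}$, as

$$\int_{|\psi|^2=N}d\psi\,\big\langle\delta\big((H-E)\psi\big)\,|{\det}'(H-E)|\,e^{itk}\big\rangle ,$$

where $\det'$ is the determinant on $\psi^\perp$.

Put $r_x=|\psi_x|=e^{\theta_x}$ and rotate each $\psi_x$ onto the first orbital. Denote the corner entry of $W_e$ by $V_e/n$. Denote the rest of its first column by $U_{e,x}/\sqrt n$, and the rest of its first row by $U_{e,y}/\sqrt n$. Let $H'$ be $H$ with all first orbitals removed.

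The delta function fixes the first columns of the $H_x$. At $E=0$ it leaves the factor $\prod_xr_x^{-n}$ and the weight

$$\mathcal W=\prod_x\exp\Big[-\frac1{4n}\Big(\sum_{e\ni x}\frac{r_{x'}}{r_x}V_e\Big)^2-\frac12\Big|\sum_{e\ni x}\frac{r_{x'}}{r_x}U_{e,x}\Big|^2\Big],$$

where $x'$ is the other end of $e$. The factor containing $U$ has mean

$$\mathcal N_n(\theta)=\prod_x\Big(1+\frac1n\sum_{e\ni x}\gamma_e\frac{r_{x'}^2}{r_x^2}\Big)^{-(n-1)/2}.$$

The graph is connected, so $\mathcal N_n=O(e^{-p|\theta|})$ for every fixed $p$, uniformly in large $n$. This bound also gives continuity in $E$, which justifies shrinking the window.

We express the curvature through gauge variables, in the spirit of [14]. Fix a site $o$ and evaluate $H(\varphi)$ on the vector

$$e^{i\varphi v_x}\big(\psi_x+i\varphi\chi_x/\sqrt n\big),\qquad \chi_x\perp\psi_x,\quad v_o=0 .$$

With $j_e=a_e+\nabla_ev$, the coefficient of $\varphi^2$ is $\mathcal Q/n$, where

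$$\mathcal Q=\chi\cdot H'\chi+\sum_e\Big\{2j_e\big(r_yU_{e,x}\cdot\chi_x-r_xU_{e,y}\cdot\chi_y\big)-r_xr_yV_e\big[j_e^2-(1-\mu)a_e^2\big]\Big\}.\tag{10}$$

By second-order perturbation theory $k=\kappa/2G$, where $\kappa$ is the stationary value of $\mathcal Q$ in $(v,\chi)$.

Let $M$ be the matrix of the quadratic part of $\mathcal Q$. Up to a constant, $\det M$ is $\prod_{x\neq o}r_x^2$ times a principal minor of $H$, and this minor equals $r_o^2\det'H/N$. The characteristic function of $k$ is therefore $\Xi_n(t)/\Xi_n(0)$, with

$$\Xi_n(t)=\int d\theta\,e^{-2\sum_x\theta_x}\big\langle\mathcal W\,|\det M|\,e^{it\kappa/2G}\big\rangle .\tag{11}$$

The integral runs over the differences $\theta_x-\theta_o$, and the common shift is fixed by $\sum r_x^2=N$. The function $\Xi_n$ is continuous. It is even because $H(\varphi)$ and $-H(\varphi)$ have the same law.

**The second step** is the limit $n\to\infty$ at fixed $g$. We use supervectors $\Phi=(\Phi_1,\Phi_2,\eta)$ with two real and four Grassmann components. Their scalar product is

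$$(\Phi,\Phi')=\Phi_1\Phi_2'+\Phi_2\Phi_1'+\eta^TJ\eta',$$

where $J$ is the symplectic unit. By the numerical part of an expression we mean its value when all Grassmann variables vanish.

In Eq. (10), replace each $\chi_{xi}$ by a supervector $\Phi^{xi}$ and each $v_x$ by a supervector. Replace $a_e$ by $a_ef$, and products by scalar products. For $f=(1,t/2,0)/\sqrt G$, Gaussian integration gives

$$|\det M|\,e^{it\kappa/2G}\propto\int d\Phi\,dv\;e^{i\mathcal Q/2}.$$

The real integrals are regularized by a Gaussian factor whose exponent is sent to zero. They split into two Fresnel integrals, each bounded by a constant times $|\det M|^{-1/2}$. Hence this limit commutes with the average in Eq. (11).

Introduce the operators $Q_x=n^{-1}\sum_i\Phi^{xi}(\Phi^{xi},\cdot\,)$. We normalize the supertrace by ${\rm Str}\,\Phi(\Phi',\cdot\,)=(\Phi',\Phi)$. If $\mathcal W$ were absent, the average over $H'$, $U$ and $V$ would give $\exp(-\frac n4\sum_x{\rm Str}\,Q_x^2-S')$, where

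$$\begin{aligned}S'=\frac12\sum_e\gamma_e\Big\{&{\rm Str}\,Q_xQ_y+r_y^2(j_e,Q_xj_e)+r_x^2(j_e,Q_yj_e)\\&+\tfrac14r_x^2r_y^2\big[(j_e,j_e)-(1-\mu)a_e^2(f,f)\big]^2\Big\}\end{aligned}\tag{12}$$

and now $j_e=a_ef+\nabla_ev$.

The Gaussian weight $\mathcal W$ has two effects. It multiplies the result by $\langle\mathcal W\rangle\le\mathcal N_n$, which tends to $\exp[-\sum_e\gamma_e\cosh2\nabla_e\theta]$. It also replaces the variances $\gamma_e$ of $\sqrt nU$ and $V$ by covariance matrices. These lie between $ce^{-C|\theta|}$ and $C$, and tend to ${\rm diag}\,\gamma_e$.

Next we introduce horospherical coordinates (compare [15]). The maps

$$\begin{aligned}\mathsf a(\beta)\Phi&=(e^\beta\Phi_1,\;e^{-\beta}\Phi_2,\;\eta),\\ \mathsf n(\zeta)\Phi&=\big(\Phi_1,\;\Phi_2-\zeta^TJ\eta-\tfrac12\Phi_1\zeta^TJ\zeta,\;\eta+\Phi_1\zeta\big)\end{aligned}$$

preserve the scalar product. Here $\zeta$ has four Grassmann components. The elements $\mathsf p=\mathsf a(\beta)\mathsf n(\zeta)$ form a group with left-invariant measure $d\beta\,d\zeta$.

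At each site we rotate the vector of first components onto orbital $i=1$ and write

$$\Phi^{x1}=\mathsf p_x(\sqrt n,\ell_x,0),\qquad\Phi^{xi}=\mathsf p_x(0,\lambda_{xi},\eta_{xi}),\quad2\le i\le n-1 .$$

The radial factor $e^{(n-1)\beta}$ cancels the Jacobian of the second components. The measure is thus flat in $\beta,\zeta,\ell,\lambda,\eta$. The one-site weight becomes exactly

$$\exp\Big(-\ell^2-\frac12|\lambda|^2+\frac n4{\rm tr}R^2\Big),\qquad R=\frac1n\sum_i\eta_i\eta_i^TJ .$$

The operator $\mathsf p_x^{-1}Q_x\mathsf p_x$ has Grassmann–Grassmann block $R_x$ and mixed entries $n^{-1}\sum_i\lambda_{xi}\eta_{xi}$. Its real block is given by the Gram matrix

$$\begin{pmatrix}1&\ell/\sqrt n\\ \ell/\sqrt n&(\ell^2+|\lambda|^2)/n\end{pmatrix},$$

which tends in probability to the identity.

Apart from its numerical part and the terms ${\rm tr}R_xR_y$, every term of $S'$ contains a mixed entry, a $\zeta$, or a Grassmann component of $v$ or $f$. The number of these elements does not depend on $n$. Their expansion therefore produces polynomials of bounded degree.

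The $\eta$ integral is of the type met for characteristic polynomials [16]. We decouple

$$\frac n4\sum_x{\rm tr}R_x^2+\frac12\sum_e\gamma_e{\rm tr}R_xR_y$$

by Gaussian matrices $\sigma_x=\sigma_{x0}+\vec\sigma_x\cdot\vec\Gamma$. The coefficients are real, and $\vec\Gamma$ denotes five anticommuting Hermitian $4\times4$ matrices with $J\Gamma_i$ antisymmetric. Each $\eta_{xi}$ gives one Pfaffian, and the resulting weight is

$$\prod_x(|\vec\sigma_x|^2-\sigma_{x0}^2)^{n-2}e^{-n(|\vec\sigma_x|^2+\sigma_{x0}^2)}\;\exp\Big[\frac12\sum_e\gamma_e{\rm tr}\,\sigma_x\sigma_y+O(|\sigma|^2/n)\Big].$$

The dominant factor is largest in modulus on the sphere $\sigma=\vec\omega\cdot\vec\Gamma$, $|\vec\omega|=1$, and at the points $\sigma=\pm1$. The sphere has two transverse directions and each point has six. The points are therefore suppressed by $n^{-2}$.

By Wick's theorem, a fixed polynomial in the $R_x$ is replaced in the limit by its value at $\sigma_x^{-1}=\vec\omega_x\cdot\vec\Gamma$. After a rotation of $\lambda$, each mixed entry is $|\lambda|/n$ times a single Grassmann variable. Terms containing these entries vanish in the limit.

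We separate the zero mode by substituting $\mathsf p_x\to\mathsf p_o\mathsf p_x$ for $x\ne o$, and $v\to\mathsf p_ov$. This only replaces $f$ by $\mathsf p_o^{-1}f$. With $X=e^{-\beta_o}$, $\zeta=-\zeta_o$ and $Y=t/2X$, we obtain

$$\Xi_n(t)\propto\int_0^\infty\frac{dX}X\int d\zeta\;Z_n(f),\qquad\sqrt G\,f=\big(X,\;Y-\tfrac X2\zeta^TJ\zeta,\;X\zeta\big).\tag{13}$$

Here $Z_n$ is the remaining integral, with $\mathsf p_o=1$. Since $\zeta$ enters only as displayed, *the $\zeta$ integral always produces a factor $X^2$*.

It remains to dominate the integrals. Let $m_*$ be the minimum of $1$ and the eigenvalues of the Gram matrices. Their determinants are $|\lambda_x|^2/n$. Hence each fixed negative moment of $m_*$ is bounded for large $n$, as is each fixed moment of their entries.

The field $a$ is not a gradient, so $\sum_e|j_e|^2\ge c(|v|^2+|f|^2)$. The numerical part of $S'$, with the modified covariances, is therefore at least

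$$c\,m_*^2\sum_e\cosh2\nabla_e\beta+c\,m_*e^{-C|\theta|-C|\beta|}\big(|v|^2+|f|^2\big).\tag{14}$$

Allow any fixed derivative and any polynomial weight in $f$. Integration over $v$ then costs a fixed power of $e^{|\theta|+|\beta|}/m_*$. Integration over $\beta$ costs a further power of $1/m_*$, and $\mathcal N_n$ controls the integral over $\theta$. Thus each Schwartz seminorm of the Grassmann coefficients of the normalized $Z_n$ is bounded for large $n$.

For $t\ne0$, the bound (14) also controls every power of $X^{\pm1}$. It therefore gives absolute integrability in the original variables. This justifies removing the regulator after averaging, and it justifies the nilpotent shifts above. By continuity and the factor $X^2$, Eq. (13) holds at $t=0$ as well.

Dominated convergence now shows that, after normalization, $\Xi_n(t)\to\Xi(t)$ for all $t$. The continuous function $\Xi$ is given by Eq. (13) with

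$$Z(f)=\int d\theta\,e^{-2\sum\theta_x}\,dv\prod_{x\ne o}d\beta_xd\zeta_xd\omega_x\;e^{-S},\qquad S=\sum_e\gamma_e\cosh2\nabla_e\theta+S'.\tag{15}$$

In this formula $Q_x=\mathsf p_x\Lambda_{\omega_x}\mathsf p_x^{-1}$ and $\Lambda_\omega\Phi=(\Phi_2,\Phi_1,\vec\omega\cdot\vec\Gamma\,\eta)$. We have used the $USp(4)$ invariance of $d\zeta$ to fix $\omega_o$, and we write $Q_o=\Lambda$.

**The third step** is the expansion of $Z$ at large $G$. The eigenspaces $\mathbb V_\pm$ of $\Lambda$ each have one real and two Grassmann components. Put $u_\pm=\pm(f_\pm,f_\pm)$, and write $r_x^2=1+2\tau_x$, so that $\sum\tau_x=0$.

The numerical part of $S/G$ is nonnegative. It vanishes only at $\tau=v=f=0$, $Q_x=\Lambda$. As in Eq. (14), it grows at least as a positive power of $|f|+|v|+e^{|\theta|}+e^{|\beta|}$. Since $a$ is divergence-free, the quadratic part of $S$ is

$$\sum_e\gamma_e\big[2(\nabla_e\tau)^2-\tfrac14{\rm Str}(\nabla_eQ)^2+(\nabla_ev,\Lambda\nabla_ev)\big]+G(u_++u_-).$$

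This form is nondegenerate in the real and in the Grassmann variables.

Laplace's method with the parameter $f$ therefore applies. For small $f$ and every $l$,

$$Z(f)\propto e^{-GF}\Big[\sum_{i\le l}A_iG^{-i}+O(G^{-l-1})\Big].\tag{16}$$

The estimate also holds for all derivatives of the bracket. The function $GF$ is the critical value of $S$. The amplitude $A_0$, normalized by $A_0(0)=1$, is the density of the measure times the inverse square root of the superdeterminant of the Hessian. Away from $f=0$, every Schwartz seminorm of $Z$ is exponentially small in $G$.

We claim that $F$ and the $A_i$ are analytic functions of $u_\pm$ alone. Near the minimum, use the coordinates $Q=e^B\Lambda e^{-B}$ with $B\in\mathbb V_+\otimes\mathbb V_-$. After a smooth cutoff this is a change of variables with compact support, so there are no boundary terms [17].

The measure $d\beta\,d\zeta\,d\omega$ is proportional to the volume element of the metric ${\rm Str}\,dQ^2$. Indeed, both are invariant under the transitive action of the elements $\mathsf p$ and $USp(4)$. Hence the measure and the action are invariant under the linear action of $OSp(\mathbb V_+)\times OSp(\mathbb V_-)$ on $(B,v,f)$.

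By Wick's theorem, $F$ and the $A_i$ inherit this invariance. The group rotates $f_\pm$ onto the real axes and reverses their signs separately. This proves the claim. We also have $F=u_++u_-+O(u_\pm^2)$.

**The fourth step** is the integral over the zero mode. In Eq. (13) we have $G(u_+-u_-)=t$. Put $\Omega=G(u_++u_-)$, and split $\zeta^TJ\zeta=z_++z_-$ according to $\mathbb V_\pm$, so that $z_\pm^2=0$. Then

$$\Omega=X^2+Y^2-XY(z_++z_-)+X^2(z_+-z_-)+\tfrac12X^2z_+z_- .$$

For a rapidly decaying function $\Theta(\Omega)$, the coefficient of $z_+z_-$ is

$$\tfrac12X^2\Theta'-X^2(X^2-Y^2)\Theta''.$$

We integrate by parts, using $X\partial_X\Theta'=2(X^2-Y^2)\Theta''$. Up to a constant, the integral in Eq. (13) becomes

$$\mathcal I[\Theta]=-2\int_0^\infty\Theta'(X^2+Y^2)\,X\,dX .$$

In particular,

$$\mathcal I[e^{-b\Omega}]=\phi(bt),\qquad\phi(t)=|t|K_1(|t|),\tag{17}$$

and $\phi$ is the Fourier transform of $P_{WD}$.

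Taylor expansion of Eq. (16) gives

$$Z\propto e^{-\Omega}\sum_{j\le l}G^{-j}\pi_j(t,\Omega)+G^{-l-1}\mathcal R .$$

Here $\pi_0=1$, each $\pi_j$ is a polynomial of degree at most $2j$, and $\mathcal R$ is bounded in the Schwartz space as a function of $\sqrt Gf$.

Let $\vartheta=t\partial_t$, which is the Fourier image of $\partial_\alpha$. By Eq. (17), powers of $\Omega$ turn into polynomials in $\vartheta$ acting on $\phi$. Odd powers of $t$ cancel because $\Xi$ is even. Even powers are removed by Bessel's equation and a commutation rule:

$$t^2\phi=\vartheta(\vartheta-2)\phi,\qquad t^2p(\vartheta)=p(\vartheta-2)\,t^2 .$$

So the $j$-th term is a polynomial in $\vartheta$, of degree at most $2j$, acting on $\phi$.

The remainder contributes $G^{-l-1}\int_0^\infty X\tilde{\mathcal R}(X,t/2X)\,dX$, with $\tilde{\mathcal R}$ bounded in the Schwartz space. Its inverse Fourier transform is at most

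$$CG^{-l-1}\int_0^\infty\frac{X^2\,dX}{(1+X+|k|X)^4}\le\frac{C'G^{-l-1}}{(1+|k|)^3}.$$

Also $\Xi(0)\ne0$ for large $G$. Lévy's continuity theorem gives the limiting law, and division by $\Xi(0)$ gives Eq. (3).

The highest coefficients of the polynomials can be read off at large positive $t$, where $\vartheta^m\phi\sim(-t)^m\phi$. Put $\xi=\Omega-t$ and $\tilde\phi(t)=e^t\phi(t)\sim\sqrt{\pi t/2}$. Differentiating Eq. (17) in $b$ gives

$$\frac{\mathcal I[\xi^ie^{-\Omega}]}{\phi(t)}=(-\partial_b)^i\,\frac{\tilde\phi(bt)}{\tilde\phi(t)}\Big|_{b=1}\;\xrightarrow[t\to\infty]{}\;(-\partial_b)^i\sqrt b\,\Big|_{b=1}.\tag{18}$$

Powers of $\xi$ therefore do not raise the degree.

With $u=t/G$ we have $u_+=u+\xi/2G$ and $u_-=\xi/2G$. Consequently

$$GF=GF(u,0)+b(u)\,\xi+O(\xi^2/G),\qquad b(u)=\tfrac12(\partial_{u_+}+\partial_{u_-})F(u,0),\tag{19}$$

and $b(0)=1$. It follows that the coefficient (4) is minus the coefficient of $t^2$ in $GF(t/G,0)$.

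To compute it, take $f$ real and in $\mathbb V_+$. By symmetry the critical point has $B=0$. Moreover $\tau=O(u)$ and $v=O(u^{3/2})$, so

$$S=Gu+2\tau\cdot\mathcal L\tau+2Gu\,w\cdot\tau+\frac\mu8u^2\sum_e\gamma_ea_e^4+O(Gu^3).$$

Minimizing over $\tau$ gives Eq. (4). This proves Theorem 1.

**The fifth step** is the evaluation of $F$ and $A_0$ on the torus. Take $f=\sqrt{u/2}\,(1,1,0)$. Translation invariance and the symmetry $B\to-B$ show that $\tau=v=B=0$ is the critical point. Hence

$$F(u,0)=u+\frac{\mu u^2}{8L^2}.\tag{20}$$

Under the stabilizer of $f$, the Hessian splits into four blocks.

1. The real pair $(\tau,v_+)$, where $v_\pm=(v_1\pm v_2)/\sqrt2$.
2. A pair of $\mathbb V_-$-valued fields with real components $(\beta,v_-)$. The Grassmann components have the same matrix, so its determinant enters with the power $-\frac12+1=\frac12$.
3. The Grassmann part $v_F$ of $v$ in $\mathbb V_+$. Its determinant enters with the power $1$.
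4. The components of $B$ that annihilate $f$. Their Hessian does not depend on $u$.

In the real sector $(j,Qj)=(j_+^2+j_-^2)\cosh2\beta-2j_+j_-\sinh2\beta$. Expanding Eqs. (12) and (15), we find that the first three blocks come from the following form, multiplied by $\gamma$:

$$\begin{aligned}&\sum_{\rm bonds}\Big[2(\nabla\tau)^2+2(\nabla\beta)^2+(\nabla v_+)^2+(\nabla v_-)^2+(\nabla v_F,\nabla v_F)\Big]+2h\sum_x\beta_x^2\\
&+\sum_{z\text{-bonds}}\Big\{\rho\sqrt h\big[(2+\mu h)(\tau_x+\tau_y)\nabla v_+-2(\beta_x+\beta_y)\nabla v_-\big]+\frac\mu2h^2\tau_x\tau_y\\
&\qquad\qquad+\frac h2(\nabla v_+)^2+\frac{\mu h}4\big[(\nabla v_+)^2-(\nabla v_-)^2+(\nabla v_F,\nabla v_F)\big]\Big\}.\end{aligned}$$

At momentum ${\bf q}\ne0$, the three determinants are $2\mathcal M_+$, $2\mathcal M_-$ and $\varepsilon+\mu h\varepsilon_z/4$.

The condition $\beta_o=0$ in the second block needs care. If we release it, the determinant becomes a constant times $u\prod_{{\bf q}\ne0}\mathcal M_-$, where the factor $u$ comes from ${\bf q}=0$. On the other hand, a nonzero $\beta_o$ is equivalent to replacing $f$ by $\mathsf a(-\beta_o)f$. The critical value over the other fields is then

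$$GF(u\cosh^2\beta_o,\,u\sinh^2\beta_o)=GF(u,0)+2Gu\,b(u)\beta_o^2+O(\beta_o^4).$$

By the Schur complement formula, the determinant with $\beta_o=0$ is thus proportional to $b(u)^{-1}\prod_{{\bf q}\neq0}\mathcal M_-$. Normalizing at $u=0$, we obtain

$$A_0(u,0)\sqrt{b(u)}=\mathcal D(u).\tag{21}$$

To prove (a), take the factor $e^{-\mu t^2/8GL^2}e^{-\Omega}$ out of Eq. (16). By Eqs. (19) and (20), what remains is a power series in $u=t/G$, $\xi$ and $1/G$. At $1/G=0$ it equals $A_0(u,0)e^{-(b(u)-1)\xi}$.

The coefficient of $G^{-j}$ therefore has degree at most $j$ in $t$. By Eqs. (18) and (21), it yields a polynomial in $\vartheta$ of degree at most $j$. The coefficient of $(-\vartheta)^j$ is the $j$-th Taylor coefficient of $\mathcal D$.

The resulting operator is thus a series in $\vartheta/G$ and $1/G$ that equals $\mathcal D(-\vartheta/G)$ at $1/G=0$. Division by $\Xi(0)$ preserves this property. Taking the logarithm and using $G=\pi g/2$ gives Eq. (6).

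For (b), note that $\sin^2(q_z/L)\le\varepsilon_z\le\varepsilon\le4d$, and that $L^2\varepsilon\ge c|{\bf q}|^2$ in the Brillouin zone. The coefficient of $u^m$ in the logarithm of each factor of Eq. (5) is therefore $O(|{\bf q}|^{-2m})$, uniformly in $L$. At fixed ${\bf q}$ the factor tends to

$$\left(\frac{|{\bf q}|^2-(\nu_{\bf q}-1)u}{|{\bf q}|^2-\nu_{\bf q}u}\right)^{1/2}.$$

Dominated convergence gives Eq. (7).

For (c), let $0\le t\le u_0G$ and use Eq. (16) with $l=2$, cut off smoothly to small $f$. By Eq. (19), its explicit terms equal

$$e^{-GF(u,0)}\big[A_0(u,0)e^{-b(u)\xi}+O(G^{-1}e^{-\xi/2})\big],$$

and this estimate can be differentiated once in $\xi$. In the remainder of Eq. (16), the $\zeta$ integral costs at most a factor $GX^2$. The region outside the cutoff contributes $O(e^{-cG})$, which is negligible if $u_0$ is small. Therefore

$$\Xi(t)\propto e^{-GF(u,0)}\big[A_0(u,0)\,\tilde\phi(b(u)t)+O(\tilde\phi(t)/G)\big].$$

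Now $t\tilde\phi'/\tilde\phi=\frac12+O(1/(1+t))$ and $b(u)-1=O(t/G)$. Hence $\tilde\phi(bt)=\sqrt b\,\tilde\phi(t)[1+O(1/G)]$. Equations (20) and (21) give Eq. (8), and Theorem 2 is proved. ∎

Spectral determinants of the diffusion operator are known to resum level correlations and fluctuations of the inverse participation ratio [18]. Equation (8) is their counterpart for curvatures. For a ring, $d=1$, the limit $L\to\infty$ of Eq. (5) is

$$\mathcal D(u)=\frac{\sqrt2\,\sin(\sqrt u/2)}{\sin\sqrt{u/2}}\quad\text{(case I)},\qquad\mathcal D(u)=\frac{\sinh(\sqrt u/2)}{\sqrt u/2}\quad\text{(case II)}.$$

The first expression has a pole at $u=2\pi^2$. In the Fourier variable conjugate to $K$ this is $\pi^3/2$, exactly the point at which Kanzieper and Kravtsov [8] found that an instanton appears. The second expression has no pole, in agreement with the absence of that instanton in case II. These are consistency checks only, since Eq. (8) is proved for small $u$.

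To summarize, for a fixed network of GOE grains at the band centre and $n\to\infty$, the curvature distribution has a complete expansion in $1/g$ that is uniform in $k$. On the torus, Eq. (2) is the $m=2$ member of the family (7), which comes from a single determinant. We have not evaluated the subleading terms of the individual $C_m$. Our error bounds are not uniform in $L$, so they say nothing about the vicinity of the Anderson transition.
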